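# A Square-Root Law for Self-Guided Deep Image Prior in the Kernel Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep image prior (DIP) reconstructs images from undersampled measurements without training data. Its analysis through the neural tangent kernel assumes a fixed network input, whereas self-guided variants feed the network an estimate of the image. We determine how much this feedback adds in the kernel regime for one family of networks. These are infinitely wide, odd, pixelwise ReLU networks that receive the current reconstruction together with orthonormal noise channels, and are retrained from scratch in each of $K$ rounds. For $s$-sparse images with $q$ pixels, where $s$ divides $q$, the number of Fourier samples needed for constant error is $s(q/s)^{1/2^K}$, up to a factor $O(K^{3/2}\log^4q)$. Each round therefore takes the square root of the oversampling ratio. The lower bound loses no logarithms and holds for every mask, depth and stopping rule. At finite depth it assumes that the input noise is at least at the aliasing level. The upper bound uses a random mask and polynomial depth, and tolerates measurement noise without early stopping. We also show that, for fixed $K$, the depth must grow polynomially with the acceleration factor.

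## I. Introduction

Magnetic resonance imaging (MRI) is accelerated by acquiring only $p$ of the $q$ Fourier coefficients of an image. Compressed sensing shows that an $s$-sparse image can be recovered when $p$ exceeds $s$ by logarithmic factors [2]. The deep image prior (DIP) [3] uses no explicit sparsity model. It fits an untrained network to the measurements and leaves the missing frequencies to the architecture and the optimizer.

Much of the theory of DIP concerns the kernel regime, in which training is governed by a fixed neural tangent kernel (NTK) [4]. Heckel and Soltanolkotabi [5] proved recovery of smooth signals in this regime. Tachella, Tang and Davies [6] showed that an image supplied as input turns the NTK into a non-local filter. Liang, Bell, Qu, Wang and Ravishankar [1] treated general forward operators. They gave conditions on the kernel for exact recovery, and showed that a circulant kernel restores no missing frequency in single-coil MRI.

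The second half of [1] changes the input. Building on reference-guided DIP [7], it starts the input at the zero-filled image and pulls it toward the network's output. This *self-guidance* gives large empirical gains, as does a sequential variant that repeatedly replaces the input by the output [8]. The kernel results in [1], and those surveyed in [9], do not cover a changing input. The effect of updating it is listed in [1] as future work.

In this work, we join the two halves of [1]. We run its kernel dynamics, use the result as the input of a fresh network, and repeat. We ask how many measurements are needed when the input may be refreshed $K$ times.

At infinite depth, our iteration turns out to be FOCUSS [10] with the smoothing of [11], which is reweighted least squares for a logarithmic penalty. Known guarantees for reweighted least squares include local superlinear convergence [12], [14] and a dimension-dependent global linear rate for the $\ell_1$ penalty [13]. Exact asymptotics are known when each iteration receives fresh Gaussian data [15]. Reweighting has also been linked to feature learning [16], and a single step has been studied as feature priming [17]. To our knowledge, matching bounds on the number of measurements for a prescribed number of rounds were not known even for FOCUSS. At finite depth our kernels are not diagonal, and the iteration is not a reweighting scheme.

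Three of our tools are borrowed. The large-depth behavior of the ReLU NTK is studied in [19], [20]. Dirac combs are classical hard instances for Fourier sampling [2]. Counting spurious large entries by restricted isometry is standard for thresholding algorithms [22].

### A. Contributions

The following results concern the networks and the iteration defined in Section III.

- **Lower bound.** If $s$ divides $q$, then $K$ rounds need $p\gtrsim s(q/s)^{1/2^K}$ Fourier samples. This holds for every mask, even when an oracle that knows the image chooses the depths, step sizes, stopping times and input noise levels. Rounds of finite depth are assumed to use noise level at least $\sqrt p/q$.
- **Matching example.** A random mask and depth $O(q^4)$ attain this bound up to a factor $O(K^{3/2}\log^4q)$, for all $s$-sparse images at once. In particular, about $\log_2\log_2q$ rounds reach the compressed sensing rate up to logarithms.
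- **Depth is necessary.** With depth at most $L$ and arbitrary noise levels, $K$ rounds need $p\gtrsim q\,(CL)^{-K/2}$.

### B. Organization

Section II reviews the kernel regime and the limits of a fixed kernel. Section III defines the network and the self-guided iteration. Section IV states the main results, Section V discusses them, and Section VI concludes. The main proofs are in the appendices.

## II. Deep Image Prior in the Kernel Regime

### A. Image Reconstruction Problem

An image is a vector $x\in\mathbb C^q$ indexed by a periodic grid with $q\ge2$ pixels, which we regard as a finite abelian group. We observe
$$y=Ax+n,\qquad A\in\mathbb C^{p\times q},\qquad AA^*=I.$$
The main example is the single-coil MRI operator $A=M\mathcal F$. Here $\mathcal F$ is the unitary Fourier transform and the mask $M$ selects $p$ frequencies. The acceleration factor is $R=q/p$, and $A^*y$ is the zero-filled image.

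Unmarked norms are Euclidean or spectral. The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants.

### B. Training Dynamics

As in [1], the network output starts at zero and the kernel $W$ stays fixed during training. The output then evolves by
$$u_{t+1}=u_t+\eta WA^*(y-Au_t),\qquad u_0=0. \tag{1}$$
Suppose that $W\succ0$, put $G=AWA^*$, and let $0<\eta<2/\|G\|$. Then
$$y-Au_t=(I-\eta G)^ty,\qquad u_t=WA^*G^{-1}\big(I-(I-\eta G)^t\big)y. \tag{2}$$
The limit $u_\infty=WA^*G^{-1}y$ minimizes $u^*W^{-1}u$ subject to $Au=y$, and the minimum equals $y^*G^{-1}y$.

After training, we apply the data correction of [1]:
$$\hat x=u_t+A^*(y-Au_t). \tag{3}$$
It ensures $A\hat x=y$ and has no effect when $t=\infty$.

### C. What a Fixed Kernel Can Recover

Our baseline is a form of the classical fact that the Fourier coefficients of a stationary signal are uncorrelated.

**Proposition 1.** *Let $A=M\mathcal F$, $P=A^*A$ and $n=0$. Let $x$ be obtained from a fixed image $x_0$ by a uniformly random cyclic shift and an independent uniform global phase. Every fixed real-linear map $y\mapsto\hat x$ satisfies*
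$$\mathbb E\|\hat x-x\|^2\ \ge\ \|(I-P)x_0\|^2+\mathbb E\|(I-P)\hat x\|^2 .$$

*Proof.* Put $f=\mathcal Fx$. The shift gives $\mathbb E f_j\bar f_l=0$ for $j\ne l$, and the phase gives $\mathbb E f_jf_l=0$. Each entry of $\hat x$ is a linear combination of sampled coefficients and their conjugates. Hence $\mathbb E\langle(I-P)x,\hat x\rangle=0$. Expanding $\|(I-P)(\hat x-x)\|^2$ proves the claim. ∎

The proposition applies to (1) and (3) for any architecture, provided that the kernel, step size and stopping time do not depend on $y$. Such a network cannot beat zero filling on average over positions and phases. Taking $x_0$ to be a unit spike shows that error at most $1/2$ on all unit-norm $1$-sparse images requires $p\ge3q/4$.

## III. Methodology

### A. The Reference-Guided Kernel

Fix a reference $z\in\mathbb C^q$, a noise level $\sigma>0$, and orthonormal vectors $\xi_1,\dots,\xi_q\in\mathbb R^q$. The $\xi_i$ idealize the usual Gaussian DIP input with many channels. Pixel $i$ receives
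$$w_i=(\operatorname{Re}z_i,\ \operatorname{Im}z_i,\ \sigma\xi_i),\qquad \rho_i^2:=\|w_i\|^2=|z_i|^2+\sigma^2 .$$
Let $h_\theta$ be a bias-free ReLU network with $L$ hidden layers and two outputs, read as real and imaginary parts. The output at pixel $i$ is $h_\theta(w_i)-h_\theta(-w_i)$, minus its value at initialization. This is an odd network made of $1\times1$ convolutions.

We use the standard formula for the infinite-width NTK under variance-preserving initialization [4], [18]. For $r\in[-1,1]$, define
$$\kappa_0(r)=1-\frac{\arccos r}{\pi},\qquad \kappa_1(r)=r\kappa_0(r)+\frac{\sqrt{1-r^2}}{\pi}.$$
Starting from $r_0=\Theta_0(r)=r$, set
$$r_{\ell+1}=\kappa_1(r_\ell),\qquad \Theta_{\ell+1}(r)=\kappa_0(r_\ell)\Theta_\ell(r)+r_{\ell+1}. \tag{4}$$
The two outputs of $h_\theta$ decouple, and each has kernel $\|w\|\|w'\|\Theta_L(\cos\angle(w,w'))$. Up to a scalar that can be absorbed into $\eta$, the kernel of the odd network is therefore
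$$[W_L(z,\sigma)]_{ij}=\rho_i\rho_j\,\gamma_L\!\Big(\frac{\langle w_i,w_j\rangle}{\rho_i\rho_j}\Big),\qquad \gamma_L(r)=\frac{\Theta_L(r)-\Theta_L(-r)}{\Theta_L(1)-\Theta_L(-1)}. \tag{5}$$

**Lemma 1.** *There is an absolute constant $C_0\ge1$ with the following property. For all $L\ge1$, $z$ and $\sigma>0$, we can write $W_L(z,\sigma)=D+V$, where $D$ is diagonal, $V\succeq0$, and*
$$\sigma^2\le D_{ii}=\rho_i^2-V_{ii},\qquad V_{ii}\le\frac{C_0|z_i|^2\rho_i}{L\sigma},\qquad z^*W_L^{-1}z\le C_0L .$$
*The entries $D_{ii}$ and $V_{ii}$ depend on $z$ only through $|z_i|$.*

The proof is in Appendix A. The lemma shows that, as $L\to\infty$, the kernel converges to
$$W_\infty(z,\sigma)=\operatorname{diag}(|z_i|^2+\sigma^2).$$
We allow $L=\infty$, with $V=0$. The matrix $W_\infty$ is also the exact kernel of the finite linear model $\theta_1\odot z+\sigma\theta_2$, which is one full-size convolutional layer acting on $k$-space.

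### B. Self-Guidance in Rounds

Set $x^{(0)}=A^*y$, as in [1]. This is also what DIP returns without a reference, because $W_L(0,\sigma)=\sigma^2I$. For $k=1,\dots,K$:

1. Choose a depth $L_k\in\{1,2,\dots,\infty\}$ and a noise level $\sigma_k>0$.
2. Run (1) with $W=W_{L_k}(x^{(k-1)},\sigma_k)$ and a step size $0<\eta_k<2/\|G\|$, for $t_k\in\{0,1,\dots,\infty\}$ steps.
3. Let $x^{(k)}$ be the corrected output (3).

We call these choices a *schedule*. A schedule is *admissible* if $\sigma_k\ge\sqrt p/q$ whenever $L_k<\infty$. Images will have norm at most one, and $\sqrt p/q$ is the root-mean-square pixel value of a zero-filled unit spike. We refer to it as the aliasing level.

## IV. Main Results

### A. A Lower Bound for Every Mask and Depth

**Theorem 1.** *Let $A=M\mathcal F$ for any mask with $p$ frequencies, and let $s$ divide $q$. There is an $s$-sparse image $x$ with $\|x\|=1$, depending only on the mask and $s$, such that the following hold for $y=Ax$ and every $K\ge0$. The schedules may depend on $x$.*

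*(a) Every admissible schedule satisfies*
$$\|x^{(K)}-x\|\ \ge\ 1-\frac{s}{2q}\Big(\frac{C_1p}{s}\Big)^{2^K}.$$

*(b) Every schedule with depths at most $L<\infty$, admissible or not, satisfies*
$$\|x^{(K)}-x\|\ \ge\ 1-(C_2L)^{K/2}\,\frac pq .$$

The proof is in Appendix B. It shows that, up to constants, one round can at most square the normalized correlation $(q/s)|\langle x,x^{(k)}\rangle|$, which starts at no more than $p/s$.

Part (a) is uniform in depth because two effects cancel. The part $V$ of the kernel that couples different pixels has size $O(1/L)$. The squared kernel norm needed to copy the input to the output is $O(L)$. Only the product of the two enters the estimate.

### B. A Matching Example, Including Measurement Noise

We say that $A$ has the $(m,\delta)$ restricted isometry property (RIP) if $\|RA_J^*A_J-I\|\le\delta$ for every set $J$ of at most $m$ columns.

**Theorem 2.** *Let $AA^*=I$, $K\ge1$, $s\ge1$ and $0<\varepsilon\le1$. Put*
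$$\delta=\frac{\varepsilon}{14\sqrt K},\qquad Q=\frac{R^{1/(2^K-1)}}{\varepsilon},\qquad m=\frac{130\sqrt K\,sQ}{\varepsilon},\qquad \sigma=\frac{\varepsilon}{5R\sqrt{sQ}} .$$
*Suppose that $A$ has the $(m,\delta)$ RIP. Train every round to convergence, with noise level $\sigma$ and depth $L\ge C_3q/(\sqrt\delta\,\sigma^3)$, possibly infinite. Then, for every $s$-sparse $x$ with $\|x\|\le1$ and every $n$ with $\|n\|\le\delta/\sqrt R$,*
$$\|x^{(K)}-x\|\le6\varepsilon .$$

The proof is in Appendix C. No condition is placed on the relative sizes of the nonzero entries. Since $\|Ax\|\approx\|x\|/\sqrt R$, the theorem allows relative measurement noise of about $\delta$ for a unit-norm image. Every round interpolates that noise.

### C. The Square-Root Law

Call a pair $(p,K)$ *sufficient* if some Fourier mask with $p$ frequencies and some admissible schedule give $\|x^{(K)}-x\|\le1/2$, from noiseless data, for all $s$-sparse $x$ with $\|x\|\le1$. Let $p_K$ be the least $p$ for which $(p,K)$ is sufficient.

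**Corollary 1.** *Let $s$ divide $q$. For every $K\ge1$,*
$$c\,s\Big(\frac qs\Big)^{1/2^K}\ \le\ p_K\ \le\ CK^{3/2}\log^4q\cdot s\Big(\frac qs\Big)^{1/2^K}. \tag{6}$$
*The upper bound is achieved at depth $O(q^4)$ by a uniformly random mask, with probability at least $1-q^{-\log^3q}$. Moreover, if $C_4s\log^9q\le p\le q$, the least $K$ for which $(p,K)$ is sufficient satisfies*
$$-1\ \le\ K-\log_2\frac{\log(q/s)}{\log(p/s)}\ \le\ 2 . \tag{7}$$

The proof is in Appendix D.

## V. Discussion of Results

Up to logarithmic factors, the number of measurements depends on the number of rounds as follows.

| Network input | Measurements |
|---|---|
| Independent of the data (Proposition 1) | $q$ |
| Zero-filled image ($K=1$) | $s^{1/2}q^{1/2}$ |
| Refreshed once more ($K=2$) | $s^{3/4}q^{1/4}$ |
| $K=\lceil\log_2\log_2q\rceil$ | $s$ |

With a fixed kernel, the images recovered exactly in [1, Theorem 1] form a subspace of dimension at most $p$. Refreshing the input lets the same dynamics approximate all sparse images, using only nonsingular kernels. Supplying the zero-filled image once gives half of the possible gain on a logarithmic scale. In our model, no admissible choice of depth or stopping time replaces the remaining rounds.

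Theorem 1(b) identifies an obstacle specific to self-guidance. The reference already fits the data, so copying it is a valid solution, and a shallow network can copy it with small kernel norm. Error at most $1/2$ requires $L\ge(R/2)^{2/K}/C_2$. At bounded depth, at least of order $\log R$ rounds are needed, compared with $O(\log\log q)$ at polynomial depth.

These results concern a model of self-guidance. The algorithm in [1] trains a U-Net and its input jointly with Adam, adds noise to the input, and uses a denoising penalty. Theorem 1 does not bound that algorithm, and it does not cover spatial filters or multiple coils. We have not determined the smallest depth that attains (6). We also do not know whether part (a) holds at finite depth below the aliasing level.

## VI. Conclusions

For odd pixelwise ReLU networks in the kernel regime and admissible schedules, we determined the trade-off between rounds of self-guidance and Fourier measurements. Each round takes the square root of the required oversampling ratio, up to logarithmic factors. Once the oversampling ratio exceeds a polylogarithm, the optimal number of rounds is known to within an additive constant. A natural next question is whether spatial filters or multiscale architectures can improve the exponent $1/2^K$.

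## Appendix A: Proof of Lemma 1

The functions $\kappa_0$ and $\kappa_1$ have power series on $[-1,1]$ with nonnegative coefficients summing to one. By (4), $\Theta_L$ has nonnegative coefficients and $\Theta_L(1)=L+1$. Hence
$$\gamma_L(r)=\sum_{j\text{ odd}}a_jr^j,\qquad a_j\ge0,\qquad \sum_ja_j=1 .$$
We first prove that
$$a_1\ge\frac cL,\qquad\qquad \gamma_L(r)\le\frac{Cr}{L\sqrt{1-r}}\quad(0\le r<1). \tag{8}$$

**The orbit of zero.** Let $\cos\phi_\ell$ be the sequence $r_\ell$ started at $r=0$, so that $\phi_0=\pi/2$. Then
$$\cos\phi_{\ell+1}=\cos\phi_\ell+\frac{\sin\phi_\ell-\phi_\ell\cos\phi_\ell}{\pi}.$$
Thus $\phi_\ell\downarrow0$ and $\phi_{\ell+1}=\phi_\ell-\phi_\ell^2/(3\pi)+O(\phi_\ell^3)$. Equivalently,
$$\frac1{\phi_{\ell+1}}=\frac1{\phi_\ell}+\frac1{3\pi}+O(\phi_\ell).$$
Summing gives $\phi_\ell\sim3\pi/\ell$. Summing again with this estimate gives $\phi_\ell/\pi=3/\ell+O(\ell^{-2}\log\ell)$. Consequently, the product
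$$\Pi_\ell=\prod_{j<\ell}(1-\phi_j/\pi)$$
is asymptotic to a positive multiple of $\ell^{-3}$. Unrolling (4) yields
$$\Theta_\ell(0)=\sum_{j=0}^{\ell}\frac{\Pi_\ell}{\Pi_j}\cos\phi_j\ \sim\ \frac\ell4 . \tag{9}$$
Since $\kappa_0(-1)=\kappa_1(-1)=0$, we have $\Theta_L(-1)=\Theta_{L-1}(0)\in[0,L]$. The denominator in (5) is therefore at least $1$ and asymptotic to $3L/4$. It lies between $cL$ and $2L$ for all $L\ge1$.

**The linear coefficient.** Since $\kappa_1'=\kappa_0$, the derivative of $r_\ell$ at $r=0$ is $\Pi_\ell$. Also, $\kappa_0'(\cos\phi)=1/(\pi\sin\phi)$. Differentiate (4), drop the last term, and divide by $\Pi_{\ell+1}\le\Pi_\ell$. This gives
$$\frac{\Theta_{\ell+1}'(0)}{\Pi_{\ell+1}}\ \ge\ \frac{\Theta_\ell'(0)}{\Pi_\ell}+\frac{\Theta_\ell(0)}{\pi\phi_\ell}.$$
The last term is nonnegative and of order $\ell^2$, and $\Theta_0'(0)=1$. Hence $\Theta_L'(0)\ge cL^3\Pi_L$, which is bounded below by a positive constant. This proves the first bound in (8).

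**The upper bound.** Given $0\le r<1$, let $j$ be the least index with $\cos\phi_j\ge r$. Since $\phi_\ell=O(1/(\ell+1))$, we have $j\le C/\sqrt{1-r}$.

The unrolled sum for $\Theta_L(\cos\phi_j)$ consists of the last $L+1$ terms of the sum (9) for $\Theta_{L+j}(0)$. All terms of that sum are nonnegative. Moreover, $\Theta_{\ell+1}(0)\le\Theta_\ell(0)+1$. Therefore
$$\Theta_L(r)\le\Theta_L(\cos\phi_j)\le\Theta_{L+j}(0)\le\Theta_L(0)+j .$$
Because the coefficients of $\Theta_L$ are nonnegative,
$$\Theta_L(r)-\Theta_L(-r)\le2\big(\Theta_L(r)-\Theta_L(0)\big)\le2j .$$
Thus $\gamma_L(r)\le C/(L\sqrt{1-r})$, which gives the second bound in (8) for $r\ge1/2$. For $r<1/2$, use $\gamma_L(r)\le2r\gamma_L(1/2)$.

**The decomposition.** For all $i,j$, including $i=j$, define
$$V_{ij}=\rho_i\rho_j\,\gamma_L\!\Big(\frac{\operatorname{Re}(z_i\bar z_j)}{\rho_i\rho_j}\Big).$$
The $\xi_i$ are orthonormal, so $V$ and $W_L$ agree off the diagonal. Hence $D=W_L-V$ is diagonal, with $D_{ii}=\rho_i^2-V_{ii}$.

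Since $\gamma_L(r)\le r$ on $[0,1]$, we have $V_{ii}\le|z_i|^2$ and $D_{ii}\ge\sigma^2$. Applying (8) at $r=|z_i|^2/\rho_i^2=1-\sigma^2/\rho_i^2$ gives the stated bound on $V_{ii}$.

By the Schur product theorem, each term in the power series for $V$ is positive semidefinite. Keeping only the linear term gives
$$W_L\succeq V\succeq a_1\operatorname{Re}(zz^*)\succeq\tfrac{a_1}{2}zz^* .$$
Evaluating these quadratic forms at $W_L^{-1}z$ yields $z^*W_L^{-1}z\le2/a_1\le C_0L$. ∎

## Appendix B: Proof of Theorem 1

**Choice of the image.** Since $s$ divides $q$, the grid has a subgroup $H$ of order $s$. For each of the $s$ characters $\chi$ of $H$, consider the comb that equals $s^{-1/2}\chi$ on $H$ and zero elsewhere. Its Fourier transform has squared modulus $s/q$ on a set of $q/s$ frequencies and vanishes elsewhere.

These $s$ sets partition the frequencies, so one of them contains at most $p/s$ sampled frequencies. Let $x$ be the corresponding comb. Then
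$$\|y\|^2\le p/q. \tag{10}$$
If $p<s$, then $y=0$, every iterate vanishes, and both claims hold. From now on, assume $p\ge s$.

**Symmetry.** Let
$$\mathcal E=\{z:\ z_{i+h}=\chi(h)z_i\text{ for all pixels }i\text{ and all }h\in H\}.$$
This space contains $x$. It is preserved by every matrix that commutes with translations by $H$, and in particular by $A^*A$.

If $z\in\mathcal E$, then $|z_i|$ and $z_i\bar z_j$ are unchanged when $i$ and $j$ are both translated by $h\in H$. So $W_L(z,\sigma)$ also preserves $\mathcal E$, for every $L\le\infty$. By (1) and (3), every $x^{(k)}$ lies in $\mathcal E$.

It follows that $x^{(k)}$ is a scalar multiple of $x$ on $H$. Writing $\mu_k=|\langle x,x^{(k)}\rangle|$, we obtain
$$|x_i^{(k)}|=\frac{\mu_k}{\sqrt s}\quad(i\in H),\qquad \|x^{(k)}-x\|\ge1-\mu_k,\qquad \mu_0=\|y\|^2\le\frac pq .$$

**One round.** Fix a round $k$, and write $z=x^{(k-1)}$ and $\mu=\mu_{k-1}$. Let $W=D+V$ be its kernel, and put $N=y^*G^{-1}y$.

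Since $G\succeq\sigma^2I$, equation (10) gives
$$\sigma^2N\le p/q. \tag{11}$$
Since $Az=y$, the minimum property of $N$ gives $N\le z^*W^{-1}z$. Hence
$$N\le C_0L\quad\text{if }L<\infty,\qquad\qquad N\le\sum_i\frac{|z_i|^2}{\rho_i^2}\le q\quad\text{if }L=\infty. \tag{12}$$

Let $E=(I-\eta G)^t$, with $E=0$ when $t=\infty$. This matrix is Hermitian, commutes with $G$, and has norm at most one. By (2) and (3),
$$x^{(k)}=Wg+A^*Ey,\qquad g=A^*G^{-1}(I-E)y .$$
Using $Ax=y$ and diagonalizing $G$, we find
$$|\langle x,g\rangle|\le2N,\qquad g^*Wg\le4N,\qquad |\langle x,A^*Ey\rangle|\le p/q. \tag{13}$$

**Proof of (a).** We have $N\le q$ in every admissible round. At infinite depth this is (12). At finite depth it follows from (11) and $\sigma^2\ge p/q^2$.

On $H$, the diagonal of $D$ is constant and at most $\rho^2:=\mu^2/s+\sigma^2$. Therefore
$$|\langle x,Dg\rangle|\le2\rho^2N\le\frac{2q}{s}\mu^2+\frac{2p}{q}.$$

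At infinite depth, $V=0$. At finite depth, Lemma 1 gives
$$x^*Vx\le\sum_{i\in H}V_{ii}\le\frac{C_0\mu^2\rho}{L\sigma}.$$
Equations (12) and (13) give $g^*Vg\le4C_0L$. By the Cauchy–Schwarz inequality for $V$,
$$|\langle x,Vg\rangle|\le2C_0\,\mu\sqrt{\rho/\sigma},$$
which no longer involves the depth.

Put $\alpha_k=q\mu_k/s$ and $\beta=p/s\ge1$. At finite depth, admissibility implies
$$\frac\rho\sigma\le1+\frac{\mu}{\sqrt s\,\sigma}\le1+\frac{q\mu}{\sqrt{sp}}\le1+\alpha_{k-1}.$$
Adding the contributions of $Dg$, $Vg$ and $A^*Ey$ gives, at every depth,
$$\alpha_k\le2\alpha_{k-1}^2+3\beta+2C_0\alpha_{k-1}\sqrt{1+\alpha_{k-1}}\le C_1\max(\alpha_{k-1},\beta)^2,$$
where $C_1=5+4C_0$. Since $\alpha_0\le\beta$, induction yields $\alpha_K\le(C_1\beta)^{2^K}/C_1$. As $C_1\ge2$, this proves (a).

**Proof of (b).** By Lemma 1, the matrix $W'=W-\sigma^2I$ is positive semidefinite with diagonal entries $|z_i|^2$. Hence $x^*W'x\le\mu^2$ and $g^*W'g\le4N$. From (11)–(13),
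$$\mu_k\le2\sigma^2N+2\mu\sqrt N+\frac pq\le\frac{3p}{q}+2\sqrt{C_0L}\,\mu_{k-1}.$$
Induction gives $\mu_K\le(C_2L)^{K/2}p/q$, with $C_2=(3+2\sqrt{C_0})^2$. ∎

## Appendix C: Proof of Theorem 2

We first describe one converged round at infinite depth. We then bound the effect of finite depth, and finally iterate.

**Lemma 2.** *Let $AA^*=I$, and let $A$ have the $(m,\delta)$ RIP with $\delta\le1/12$. Let $x'$ be the converged output for the kernel $W_\infty(z,\sigma)$ and data $y=Ax+n$. Put*
$$d_i=\frac{|z_i|^2}{\sigma^2},\qquad b_i=\frac{R\,x_i}{R+d_i},\qquad \nu=\sqrt R\,\|n\|.$$
*Suppose that $T\supseteq\operatorname{supp}x$, that $|T|\le m$, and that $d_i\le\delta$ outside $T$. Then there is a vector $e\in\mathbb C^q$ such that*
$$x_i'=\frac{1+d_i}{R+d_i}(x_i+e_i)\quad(i\in T),\qquad x_i'=\frac{1+d_i}{R}\,e_i\quad(i\notin T), \tag{14}$$
*and $\|e_J\|\le4\delta\|b\|+3\nu$ for every $J\supseteq T$ with $|J|\le m$. Moreover,*
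$$\|x'-x\|\le3\|b\|+7\nu .$$

*Proof.* For some $\lambda\in\mathbb C^p$, we have $x'=(I+\operatorname{diag}d)A^*\lambda$. Put $g=RA^*\lambda$. Let $v_i=d_ig_i/R$ on $T$ and $v_i=0$ elsewhere. Let $\Delta$ be the diagonal matrix with entries $d_i$ outside $T$ and zero on $T$. Then
$$x'=v+(I+\Delta)A^*\lambda .$$
Set $h=x-v$, which is supported on $T$. Set $B=I+A\Delta A^*$, so that $I\preceq B\preceq(1+\delta)I$. The equation $Ax'=y$ becomes
$$\lambda=B^{-1}(Ah+n).$$

Define $e=g-h$. For $J\supseteq T$ with $|J|\le m$,
$$e_J=(RA_J^*A_J-I)h_J+RA_J^*(B^{-1}-I)A_Jh_J+RA_J^*B^{-1}n .$$
The RIP then gives
$$\|e_J\|\le\delta\|h\|+(1+\delta)\delta\|h\|+\sqrt{1+\delta}\,\nu\le3\delta\|h\|+2\nu. \tag{15}$$

On $T$, the identity $g_i=x_i-d_ig_i/R+e_i$ yields $g_i=R(x_i+e_i)/(R+d_i)$. Outside $T$, we have $g_i=e_i$. Since $x_i'=(1+d_i)g_i/R$, this proves (14).

On $T$ we also have $h_i=g_i-e_i=b_i-d_ie_i/(R+d_i)$, so $\|h\|\le\|b\|+\|e_T\|$. By (15) and $3\delta\le1/4$,
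$$\|h\|\le\tfrac43(\|b\|+2\nu).$$
Substituting this into (15) gives the bound on $e_J$. Finally,
$$\|x'-x\|\le\|h\|+(1+\delta)\|\lambda\|\le(2+\delta)\|h\|+(1+\delta)\nu\le3\|b\|+7\nu .\qquad∎$$

**Lemma 3.** *Let $AA^*=I$, $\|z\|_\infty\le5$, $\|y\|\le2$, $\sigma\le1$ and $L\ge12C_0q/\sigma$. The converged outputs for $W_L(z,\sigma)$ and $W_\infty(z,\sigma)$ differ in norm by at most $144C_0q/(L\sigma^2)$.*

*Proof.* Let $\Lambda=\operatorname{diag}(\rho_i)$, so that $\|\Lambda\|\le6$. Put $\tilde V=\Lambda^{-1}V\Lambda^{-1}$ and
$$\Gamma=\Lambda^{-1}W_L\Lambda^{-1}=I+\tilde V-\operatorname{diag}\tilde V .$$
Both $\tilde V$ and its diagonal part are positive semidefinite, with norm at most $\operatorname{tr}\tilde V$. Lemma 1 therefore gives
$$\|\Gamma-I\|\le\operatorname{tr}\tilde V\le\omega:=\frac{6C_0q}{L\sigma}\le\frac12 .$$

The two outputs are $\Lambda\Gamma g$ and $\Lambda v$, where $g$ and $v$ lie in the range of $\Lambda A^*$. Both fit $y$, so $f=\Gamma g-v$ is orthogonal to that range. Hence
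$$\|f\|^2=\langle f,(\Gamma-I)g\rangle\le\omega\|f\|\|g\|,\qquad \tfrac12\|g\|^2\le\langle g,\Gamma g\rangle=\langle g,v\rangle .$$
Also, $\|v\|^2=y^*(A\Lambda^2A^*)^{-1}y\le4/\sigma^2$. Thus $\|g\|\le4/\sigma$, and $\|\Lambda f\|\le24\omega/\sigma$. ∎

We now prove the theorem with $C_3=1440C_0$. Put
$$\tau=R\sigma=\frac{\varepsilon}{5\sqrt{sQ}},\qquad m_0=\frac{125\,sQ}{\varepsilon\sqrt K}.$$
The definitions give
$$s+Km_0+1\le m,\qquad 0.7\,\delta\tau^2m_0=49\delta^2. \tag{16}$$
Regard $x^{(0)}$ as the output of a round with reference $x^{(-1)}=0$. For $0\le k\le K$, write $d_i^{(k)}=|x_i^{(k-1)}|^2/\sigma^2$.

**Step 1: Few pixels rise above the noise level.** We show by induction on $k\le K$ that $\|x^{(k-1)}\|\le5$, and that there is a set $T_k\supseteq\operatorname{supp}x$ with
$$|T_k|\le s+km_0,\qquad d_i^{(k)}\le\delta\quad(i\notin T_k).$$
For $k=0$, take $T_0=\operatorname{supp}x$.

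Assume the statement for $k$. Lemma 2 applies with $\|b\|\le1$ and $\nu\le\delta$. It provides an output $x'$ and a vector $e^{(k)}$ with
$$\|e_J^{(k)}\|\le7\delta\qquad(J\supseteq T_k,\ |J|\le m). \tag{17}$$
By Lemma 3 and the choice of depth,
$$\|x^{(k)}-x'\|\le\sqrt\delta\,\sigma/10. \tag{18}$$
In particular, $\|x^{(k)}\|\le1+3+7\delta+\sigma/10\le5$.

Now let $k<K$, and suppose that $i\notin T_k$ has $d_i^{(k+1)}>\delta$. By (18), $|x_i'|>0.9\sqrt\delta\,\sigma$. By (14) and $\delta\le1/14$, it follows that $|e_i^{(k)}|^2>0.7\,\delta\tau^2$.

Suppose there were more than $m_0$ such pixels. Adding $\lfloor m_0\rfloor+1$ of them to $T_k$ would give, by (16), a set $J$ with $|J|\le m$ and $\|e_J^{(k)}\|^2>49\delta^2$. This contradicts (17). So there are at most $m_0$ of them, and adding them to $T_k$ defines $T_{k+1}$.

**Step 2: Most of the signal grows doubly exponentially.** Call a pixel $i$ *good* if
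$$|x_i|\ge\frac{\varepsilon}{\sqrt s}=5\tau\sqrt Q\qquad\text{and}\qquad|e_i^{(k)}|\le\frac{|x_i|}{2}\quad\text{for all }0\le k<K .$$
Pixels that fail the first condition carry energy at most $\varepsilon^2$. By (17), pixels that fail the second carry energy at most $4K(7\delta)^2=\varepsilon^2$. Thus
$$\sum_{i\text{ not good}}|x_i|^2\le2\varepsilon^2. \tag{19}$$

For $d\ge0$, put
$$\psi(d)=\frac{R(1+d)}{R+d}\ \ge\ \max\Big\{1,\ \tfrac12\min(d,R)\Big\}.$$
For a good pixel and $k<K$, equations (14) and (18) give
$$\frac{|x_i^{(k)}|}{\sigma}\ \ge\ \frac{|x_i|}{2\tau}\,\psi(d_i^{(k)})-\frac1{10}\ \ge\ 2\sqrt Q\,\psi(d_i^{(k)}).$$
Squaring, we obtain
$$d_i^{(1)}\ge Q,\qquad d_i^{(k+1)}\ge Q\min(d_i^{(k)},R)^2 .$$
Since $Q\ge1$ and $R\ge1$, induction gives $d_i^{(k)}\ge\min(Q^{2^k-1},QR^2)$ for $1\le k\le K$. By the definition of $Q$, every good pixel therefore has $d_i^{(K)}\ge R/\varepsilon$.

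**Step 3: The last round.** In round $K$, we have $|b_i|\le\varepsilon|x_i|$ at good pixels and $|b_i|\le|x_i|$ elsewhere. By (19), $\|b\|\le\sqrt3\,\varepsilon$. Lemma 2 and (18) now give
$$\|x^{(K)}-x\|\le3\sqrt3\,\varepsilon+7\delta+\frac{\sigma}{10}\le6\varepsilon .\qquad∎$$

## Appendix D: Proof of Corollary 1

**Lower bounds.** If $(p,K)$ is sufficient, Theorem 1(a) gives
$$(C_1p/s)^{2^K}\ge q/s .$$
This is the lower bound in (6). When $p/s\ge C_1$, it also gives $2^{K+1}\log(p/s)\ge\log(q/s)$, which is the lower bound in (7).

**Upper bound in (6).** We use the restricted isometry theorem for subsampled Fourier matrices [21], [22, Ch. 12]. It provides an absolute constant $C_5\ge1$ with the following property. If
$$p\ge C_5\,\delta^{-2}m\log^4q, \tag{20}$$
then $M\mathcal F$, for a uniformly random set of $p$ frequencies, has the $(m,\delta)$ RIP with probability at least $1-q^{-\log^3q}$. We enlarge $C_5$ so that $C_5\log^42\ge1$.

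Take $\varepsilon=1/12$ in Theorem 2. Suppose that $p\le q$ is at least the right side of (6). For large $C$ we then have $p/s\ge(q/s)^{1/2^K}$, and hence
$$R^{1/(2^K-1)}\le(q/s)^{1/2^K}.$$
The quantity $\delta^{-2}m$ is an absolute multiple of $K^{3/2}sR^{1/(2^K-1)}$. So (20) holds when $C$ is large enough, and Theorem 2 gives error at most $1/2$.

Condition (20) also implies $p\ge25sQ/\varepsilon^2$, which is equivalent to $\sigma\ge\sqrt p/q$. The schedule is therefore admissible. Since $\delta^{-2}\le p$ as well, the required depth is at most
$$C_3\,q\,p^{1/4}\Big(\frac{q}{\sqrt p}\Big)^3\le C_3q^4 .$$
If the right side of (6) exceeds $q$, full sampling recovers $x$ exactly.

**Upper bound in (7).** Take
$$K=\Big\lceil\log_2\frac{2\log(q/s)}{\log(p/s)}\Big\rceil\ge1 .$$
Then $(q/s)^{1/2^K}\le\sqrt{p/s}$ and $K^3=O(\log q)$. For large $C_4$, the assumption $p/s\ge C_4\log^9q$ gives $CK^{3/2}\log^4q\le\sqrt{p/s}$. Hence $p$ is at least the right side of (6), and $(p,K)$ is sufficient by the preceding argument. ∎
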